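\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{\Large\bf Differential quasivariational inequalities without the smallness condition, with an application to a viscoelastic contact problem with large friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We study a system in Banach spaces that couples a differential equation, a history-dependent quasivariational inequality and a parabolic variational inequality. Chu, Chen, Huang and Xiao solved it under a smallness condition, which says that viscosity dominates friction. We replace this condition by a G{\aa}rding inequality and coercivity, and prove that a global solution exists for a residual set of continuous loads. If the data have a prescribed modulus of continuity in time, an explicit roughness condition on the load suffices, and one residual set serves all operators and all initial values. Some restriction on the load is necessary: when the smallness condition becomes an equality, there may be no solution for an open set of Lipschitz loads. As an application, the quasistatic contact problem with long memory, damage and wear is solvable for generic body forces, however large the friction coefficient is.

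\section{Introduction}

Let $V$ be a separable reflexive Banach space, compactly embedded in a Hilbert space $H$, and let $W$ be a Banach space. Let $Y$ be a separable reflexive Banach space, continuously and densely embedded in a Hilbert space $Y_1$. Fix nonempty closed convex sets $K_V\subset V$ and $K_Y\subset Y$, and an interval $I=[0,T]$ with $T>0$. Given a load $f\in C(I;V^*)$ and initial values $(u_0,w_0,\zeta_0)\in V\times W\times K_Y$, we consider the following differential quasivariational inequalities (DQVIs): find $(u,w,\zeta)$ such that, for a.e.\ $t\in I$, we have $\dot u(t)\in K_V$, $\zeta(t)\in K_Y$ and
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot w(t)=F(t,w(t),\dot u(t)),\\[2pt]
\big\langle A(t,u(t))+\int_0^tB(t-s,u(s),\zeta(s))\,ds+C(t,\dot u(t)),\,v-\dot u(t)\big\rangle\\[2pt]
\quad+j(t,w(t),\dot u(t),v)-j(t,w(t),\dot u(t),\dot u(t))\ge\langle f(t),v-\dot u(t)\rangle,\quad\forall v\in K_V,\\[2pt]
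\langle\dot\zeta(t),\eta-\zeta(t)\rangle_{Y_1}+a(\zeta(t),\eta-\zeta(t))\ge\langle\phi(t,u(t),\zeta(t)),\eta-\zeta(t)\rangle_{Y_1},\quad\forall\eta\in K_Y,\\[2pt]
u(0)=u_0,\quad w(0)=w_0,\quad\zeta(0)=\zeta_0.
\end{array}\right.
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the pairing of $V^*$ and $V$. In contact mechanics $u$ is the displacement, $w$ the wear and $\zeta$ the damage.

When $j$ does not depend on $t$, this is the system of Chu, Chen, Huang and Xiao \cite{Chu}. Their main result \cite[Theorem 3.1]{Chu} gives a unique solution under the smallness condition
\begin{equation}\label{small}
m_C>\alpha_1.
\end{equation}
Here $m_C$ is the strong monotonicity constant of the Lipschitz operator $C$, and $\alpha_1$ is the constant in their assumption
\begin{equation}\label{four}
\begin{split}
&j(w_1,u_1,v_2)-j(w_1,u_1,v_1)+j(w_2,u_2,v_1)-j(w_2,u_2,v_2)\\
&\qquad\le\big(\alpha_0\|w_1-w_2\|_W+\alpha_1\|u_1-u_2\|_V\big)\|v_1-v_2\|_V.
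\end{split}
\end{equation}

The systematic study of differential variational inequalities goes back to Pang and Stewart \cite{PS}. One line of work assumes that the inequality has a convex solution set and that the dynamics preserves this convexity; see \cite{PS} and Liu, Zeng and Motreanu \cite{LZM}. A second line, the usual one in quasistatic contact, imposes a condition like \eqref{small} to make the inequality uniquely solvable. Sofonea and Matei \cite{SM} treated history-dependent inequalities in this way, Liu and Sofonea \cite{LS} treated DQVIs, and Chen et al.\ \cite{CHLZ} treated a hemivariational system with damage and wear. The later extensions known to us keep such a condition. Mig\'orski, Bai and Zeng \cite[Theorem 5]{MBZ} allow four history-dependent operators and a nonconvex potential, and require the monotonicity constant to exceed the sum of the constants of the two potentials. Li, Tang, Wu and Yang \cite[Theorem 3.3]{LTWY} replace the first equation by a heat equation, and require an inequality stronger than \eqref{small}.

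Without \eqref{small}, the velocities allowed at a given instant form a set which may be nonconvex and which depends only upper semicontinuously on the state. Weak limits of approximate velocities then need not satisfy the inequality. Our aim is to solve \eqref{sys} in this regime, without convexifying it. We obtain three results.
\begin{itemize}
\item We replace \eqref{small} and \eqref{four} by weaker assumptions, chiefly a G{\aa}rding inequality and coercivity, and prove global existence for a residual set of loads (Theorem \ref{t1}). This theorem contains that of \cite{Chu}. Under uniform continuity in time we describe good loads explicitly, and the residual set does not depend on the operators or the initial values (Theorem \ref{t2}).
\item We show that existence for all loads fails already when $m_C=\alpha_1$, and that small Lipschitz perturbations of the load do not restore it (Theorem \ref{t3}). Uniqueness and $C^1$ regularity also fail beyond \eqref{small}, on open sets of loads.
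\item In the contact problem of \cite{Chu}, our assumptions hold for every friction coefficient and every Lipschitz constant of the normal response (Theorem \ref{t4}).
\end{itemize}

Several ideas in the proof are borrowed. We first make a finite-dimensional reduction of Lyapunov--Schmidt type. We then use essential fixed points to obtain a lower semicontinuous selection from zero-dimensional solution sets, a device due to Bielawski and G\'orniewicz \cite{BG} for implicit differential equations. There, zero-dimensionality is a hypothesis. The new step is to prove that a rough load forces it at almost every time, along all candidate trajectories at once. The volume count in this step is an elementary form of Eilenberg's inequality \cite[2.10.25]{Fed}. Small fast oscillations are used in control theory under the name of dither \cite{ZS}, and Galeati and Gubinelli \cite{GG} showed that generic additive perturbations regularize ordinary differential equations.

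Section 2 collects the tools we need. Section 3 contains the abstract theorems and their proofs, and Section 4 treats the contact problem.

\section{Preliminaries}

Products of Banach spaces carry the sum of the norms, and spaces $C(I;X)$ carry the maximum norm. We drop the subscript of a norm when the space is clear. By $W^{1,\infty}(I;X)$ we mean the primitives of functions in $L^\infty(I;X)$. The open ball of radius $\rho$ about $0$ in $\R^n$ is $\mathbb B_\rho$. The letter $c$ denotes positive constants that may vary.

A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(\tau)\to0$ as $\tau\to0$. For $x\in C(I;X)$ and an integer $N\ge1$ we put
$$\osc_N(x)=\max\{\|x(t)-x(s)\|:\ s,t\in I,\ |t-s|\le T/N\}.$$
This is a continuous seminorm. It tends to $0$ as $N\to\infty$, uniformly on relatively compact subsets of $C(I;X)$. For $0<\theta<1$, the space $c^\theta(I;X)$ is the closure of the Lipschitz functions in the H\"older space $C^{0,\theta}(I;X)$. A subset of a Banach space is \emph{residual} if its complement is meagre. Such a set is dense by Baire's theorem.

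A set-valued map $G$ is \emph{lower semicontinuous} if $\{x:G(x)\cap O\ne\emptyset\}$ is open for every open $O$. A set $\mathcal D\subset L^1(I;\R^n)$ is \emph{decomposable} if $1_J\xi_1+1_{I\setminus J}\xi_2\in\mathcal D$ for all $\xi_1,\xi_2\in\mathcal D$ and all measurable $J\subset I$. We use the standard properties of the Brouwer degree and Schauder's theorem \cite{Dei}, together with the following known results.

\begin{lemma}\label{eq}\cite{BO}
Let $\Psi:K_V\times K_V\to\R$ vanish on the diagonal. Suppose that $\Psi(u,\cdot)$ is convex and lower semicontinuous, that $\Psi(\cdot,v)$ is upper semicontinuous on line segments, and that $\Psi(u,v)+\Psi(v,u)\le-c\|u-v\|^2$ for all $u,v\in K_V$. Then there is exactly one $u\in K_V$ with $\Psi(u,v)\ge0$ for all $v\in K_V$.
\end{lemma}

The coercivity required in \cite[Theorem 1]{BO} holds here. Indeed, for fixed $v_0\in K_V$ the function $\Psi(v_0,\cdot)$ has a continuous affine minorant, so $\Psi(u,v_0)\to-\infty$ as $\|u\|\to\infty$.

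\begin{lemma}\label{par}\cite[Chapter III]{Bre}
Let $a$ be a continuous symmetric bilinear form on $Y$ with $a(\eta,\eta)+a_1\|\eta\|_{Y_1}^2\ge a_2\|\eta\|_Y^2$, where $a_1\ge0$ and $a_2>0$. For $\psi\in L^2(I;Y_1)$ and $\zeta_0\in K_Y$ there is a unique $\zeta\in H^1(I;Y_1)\cap L^2(I;Y)$ with $\zeta(0)=\zeta_0$ such that, a.e.\ in $I$,
$$\zeta\in K_Y,\qquad\langle\dot\zeta,\eta-\zeta\rangle_{Y_1}+a(\zeta,\eta-\zeta)\ge\langle\psi,\eta-\zeta\rangle_{Y_1},\quad\forall\eta\in K_Y.$$
Moreover, $\|\zeta\|_{L^\infty(I;Y)}\le c(\|\zeta_0\|_Y+\|\psi\|_{L^2(I;Y_1)})$.
\end{lemma}

To see the last bound, write the inequality as $\dot\zeta+\partial\mathcal E(\zeta)\ni\psi+a_1\zeta$ in $Y_1$, where $2\mathcal E(\eta)=a(\eta,\eta)+a_1\|\eta\|_{Y_1}^2$ on $K_Y$ and $\mathcal E=+\infty$ elsewhere. The chain rule gives $\frac d{dt}\mathcal E(\zeta)\le\frac14\|\psi+a_1\zeta\|_{Y_1}^2$, and Gronwall's inequality applies.

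\begin{lemma}\label{sel}
\begin{itemize}
\item[(a)] \cite[Chapter III]{CV} Let $G$ be a lower semicontinuous map from a Borel set $I'\subset I$ to the nonempty closed subsets of $\R^n$. For measurable $\xi:I'\to\R^n$ and $\epsilon>0$, there is a measurable selection $\xi'$ of $G$ with $|\xi'(t)-\xi(t)|\le\dist(\xi(t),G(t))+\epsilon$ on $I'$.
\item[(b)] \cite{Fry,BC} A lower semicontinuous map from a compact metric space to the nonempty closed decomposable subsets of $L^1(I;\R^n)$ has a continuous selection.
\end{itemize}
\end{lemma}

\begin{lemma}\label{peano}\cite{Mil}
For each $n\ge1$ there is a Peano curve $\gamma_n:[0,1]\to[0,1]^n$ which is H\"older continuous of order $1/n$ and carries Lebesgue measure on $[0,1]$ to Lebesgue measure on $[0,1]^n$.
\end{lemma}

We put $\pi_n(t)=\gamma_n(2\dist(t/T,\mathbb Z))$ for $t\in\R$. This function is $T$-periodic and H\"older continuous of order $1/n$. For every interval $J$ of length $T/N$ and every Borel function $\psi\ge0$,
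\begin{equation}\label{equi}
\int_J\psi(\pi_n(Nt))\,dt=\frac TN\int_{[0,1]^n}\psi(y)\,dy.
\end{equation}

\section{Solvability for DQVIs \eqref{sys}}

A \emph{solution} of \eqref{sys} is understood to satisfy
$$u\in W^{1,\infty}(I;V),\qquad w\in W^{1,\infty}(I;W),\qquad\zeta\in H^1(I;Y_1)\cap L^2(I;Y).$$
The maps $C:I\times K_V\to V^*$ and $j:I\times W\times K_V\times K_V\to\R$ enter only through
$$\Theta(t,w;u,v)=\langle C(t,u),v-u\rangle+j(t,w,u,v)-j(t,w,u,u).$$
We work under the following assumptions.
\begin{itemize}
\item[H(A):] $A:I\times V\to V^*$ is continuous in $t$ and Lipschitz on $V$, uniformly in $t$.
\item[H(B):] $B:I\times V\times Y\to V^*$ is continuous in $t$ and Lipschitz on $V\times Y$, uniformly in $t$.
\item[H($\Theta$):] There are $m,c_0>0$, $\alpha_0,\kappa,c_1\ge0$, $v_0\in K_V$ and a modulus $\omega_0$ such that, for all values of the arguments:
\begin{itemize}
\item[(a)] $\Theta(t,w;u,\cdot)$ is convex and lower semicontinuous, and $\Theta(t,w;\cdot,v)$ is upper semicontinuous on line segments;
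\item[(b)] $\Theta(t_1,w_1;u,v)-\Theta(t_2,w_2;u,v)\le\big(\alpha_0\|w_1-w_2\|+\omega_0(|t_1-t_2|)(1+\|w_1\|+\|u\|)\big)\|u-v\|$;
\item[(c)] (G{\aa}rding inequality) $\Theta(t,w;u,v)+\Theta(t,w;v,u)\le-m\|u-v\|_V^2+\kappa\|u-v\|_H^2$;
\item[(d)] (coercivity) $\Theta(t,0;u,v_0)\le-c_0\|u\|_V^2+c_1$.
\end{itemize}
\item[H(F):] $F:I\times W\times V\to W$ is continuous in $t$ and Lipschitz on $W\times V$, uniformly in $t$.
\item[H($\phi$):] $\phi:I\times V\times Y\to Y_1$ is measurable in $t$, $\phi(\cdot,0,0)\in L^2(I;Y_1)$, and
$$\|\phi(t,u,\zeta)-\phi(t,v,\eta)\|_{Y_1}\le L_\phi(\|u-v\|_V+\|\zeta-\eta\|_{Y_1}).$$
\item[H(a):] The form $a$ is as in Lemma \ref{par}.
\end{itemize}
No relation between the constants is required. In particular, $\kappa$ may be arbitrarily large.

\begin{remark}\label{old}
The assumptions of \cite[Theorem 3.1]{Chu} imply ours with $\kappa=0$. (The measurability of $\phi$ is implicit there. As in the proofs of \cite{Chu}, the constraint $K_V$ acts on the velocity.) Indeed, \eqref{four} gives
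$$j(w,u',v)-j(w,u',u')\le j(w,u,v)-j(w,u,u')+\alpha_1\|u'-u\|\|u'-v\|.$$
Since $j(w,u,\cdot)$ is convex and lower semicontinuous, letting $u'\to u$ yields (a). Taking $u_1=u_2=v_1$ in \eqref{four} yields (b), because $C$ is Lipschitz in $t$. Taking $w_1=w_2$ and $v_i=u_i$ yields (c) with $m=m_C-\alpha_1$ and $\kappa=0$. Finally, by (b) and (c),
$$\Theta(t,0;u,v_0)\le-m\|u-v_0\|^2-\Theta(0,0;v_0,u)+c\|u-v_0\|.$$
As $\Theta(0,0;v_0,\cdot)$ has a continuous affine minorant, (d) follows.
\end{remark}

Let $P=I\times W\times V^*$. For $\lambda=(t,w,g)\in P$, the set of admissible velocities is
$$\Sigma(\lambda)=\{u\in K_V:\ \Theta(t,w;u,v)\ge\langle g,v-u\rangle\ \ \forall v\in K_V\}.$$
Perturbations of the load will take values in a Banach space $E$ that is continuously and densely embedded in $V^*$. The choice $E=V^*$ is allowed. Our main result is the following.

\begin{theorem}\label{t1}
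Assume H(A), H(B), H($\Theta$), H(F), H($\phi$) and H(a), and let $(u_0,w_0,\zeta_0)\in V\times W\times K_Y$.
\begin{itemize}
\item[(i)] For every $f\in C(I;V^*)$, the set of $h\in C(I;E)$ for which \eqref{sys} has a solution with load $f+h$ is residual in $C(I;E)$.
\item[(ii)] If all the sets $\Sigma(\lambda)$ are totally disconnected, then \eqref{sys} has a solution for every $f\in C(I;V^*)$.
\item[(iii)] If $\kappa=0$, then \eqref{sys} has exactly one solution for every $f\in C(I;V^*)$, and $(u,w)\in C^1(I;V\times W)$.
\end{itemize}
\end{theorem}

Part (i) is the principal assertion. Part (ii) carries the idea of \cite{BG} over to \eqref{sys}, and part (iii) recovers \cite[Theorem 3.1]{Chu}.

To describe good loads explicitly, we call a bounded linear map $L:V\to\R^n$, $n\ge1$, a \emph{corrector} if
\begin{equation}\label{corr}
\kappa\|v\|_H^2\le\frac m2\|v\|_V^2+|Lv|^2,\quad\forall v\in V.
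\end{equation}
Its adjoint is $L^*:\R^n\to V^*$. By Lemma \ref{l1} below, a corrector with $L^*\R^n\subset E$ always exists. Given a modulus $\omega$, we call $f\in C(I;V^*)$ \emph{$(L,\omega)$-rough} if
\begin{equation}\label{rough}
\inf_{0<\delta\le1,\ N\ge1}\ \delta^{-n}\Big[\omega(T/N)+\osc_N\big(f-\delta L^*\pi_n(N\cdot)\big)\Big]=0.
\end{equation}
We also use a uniform version of continuity in time.
\begin{itemize}
\item[H($\omega$):] $\omega$ is a modulus, $\tau+\omega_0(\tau)\le c\,\omega(\tau)$ on $[0,T]$, and for all values of the arguments
$$\|A(t,u)-A(s,u)\|+\|B(t,u,\eta)-B(s,u,\eta)\|\le c\,\omega(|t-s|)(1+\|u\|_V+\|\eta\|_Y).$$
\end{itemize}

\begin{theorem}\label{t2}
Assume the hypotheses of Theorem \ref{t1} and H($\omega$), and let $f\in C(I;V^*)$.
\begin{itemize}
\item[(i)] If $f$ is $(L,\omega)$-rough for some corrector $L$, then \eqref{sys} has a solution for all initial values.
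\item[(ii)] There is a dense $G_\delta$ set $\mathcal G\subset C(I;E)$, depending only on $V,E,T,\omega$ and $f$, such that \eqref{sys} with load $f+h$ has a solution for every $h\in\mathcal G$ and all initial values. In particular, $\mathcal G$ does not depend on $A,B,C,j,F,\phi,a,K_V$ or $K_Y$.
\item[(iii)] Let $\omega(\tau)=\tau^\beta$ with $0<\beta\le1$, let $f\in C^{0,\beta}(I;V^*)$, and let $L:V\to\R^n$ be a corrector with $L^*\R^n\subset E$. If $0<\theta<\beta/n$, then for all $h$ in a dense $G_\delta$ subset of $c^\theta(I;E)$, system \eqref{sys} with load $f+h$ has a solution for all initial values.
\end{itemize}
\end{theorem}

The next theorem shows that exceptional loads do occur.

\begin{theorem}\label{t3}
There are time-independent data with $V=\R$ and $W=\R^2$ that have the following properties. They satisfy the hypotheses of Theorem \ref{t2}(iii) with $n=\beta=1$. They satisfy the hypotheses of \cite[Theorem 3.1]{Chu}, except that $m_C=\alpha_1$. With zero initial values, \eqref{sys} has no solution for any load $f$ with $|f(0)|<T/3$ and Lipschitz constant at most $1/2$.
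\end{theorem}

For these data, existence is generic in $c^\theta(I;\R)$ for every $\theta<1$, and fails on an open subset of $C^{0,1}(I;\R)$.

The proofs proceed through three auxiliary problems. The hypotheses of Theorem \ref{t1} are in force in all the lemmas. Since $V^*$ is separable, we can fix a sequence $(e_i)\subset E$ that is dense in $V^*$. We put
$$L_nv=\sqrt n\,\big(\langle e_1,v\rangle,\dots,\langle e_n,v\rangle\big),$$
so that $L_n^*\R^n\subset E$.

\begin{lemma}\label{l1}
One of the maps $L_n$ is a corrector.
\end{lemma}
\begin{proof}
Otherwise there are $v_n$ with $\|v_n\|_V=1$ and
$$\kappa\|v_n\|_H^2>\frac m2+n\sum_{i\le n}\langle e_i,v_n\rangle^2.$$
The left side is bounded, so $\langle e_i,v_n\rangle\to0$ for each $i$. Hence $v_n\to0$ weakly in $V$ and strongly in $H$. This contradicts $m>0$.
\end{proof}

From now on $L:V\to\R^n$ is an arbitrary corrector. The first auxiliary problem is stationary.

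\begin{problem}\label{p1}
Given $\lambda=(t,w,g)\in P$, find $u\in K_V$ such that
$$\Theta(t,w;u,v)+Lu\cdot L(v-u)\ge\langle g,v-u\rangle,\quad\forall v\in K_V.$$
\end{problem}

\begin{lemma}\label{l2}
Problem \ref{p1} has a unique solution $R(\lambda)$. It satisfies $\|R(\lambda)\|\le c(1+\|w\|+\|g\|)$ and
\begin{equation}\label{Rlip}
\|R(\lambda_1)-R(\lambda_2)\|\le c\big(\|w_1-w_2\|+\|g_1-g_2\|+\omega_0(|t_1-t_2|)(1+\|w_1\|+\|g_1\|)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi(u,v)$ be the left side minus the right side in Problem \ref{p1}. By H($\Theta$)(c) and \eqref{corr},
$$\Psi(u,v)+\Psi(v,u)\le-\frac m2\|u-v\|^2,$$
so Lemma \ref{eq} applies. Let $u_i=R(\lambda_i)$. We test each inequality with the other solution and add. Using H($\Theta$)(b) to replace $(t_1,w_1)$ by $(t_2,w_2)$, we obtain
$$\frac m2\|u_1-u_2\|\le\|g_1-g_2\|+\alpha_0\|w_1-w_2\|+\omega_0(|t_1-t_2|)(1+\|w_1\|+\|u_1\|).$$
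The choice $\lambda_1=(0,0,0)$ gives the growth bound, and then \eqref{Rlip} follows.
\end{proof}

For $\lambda=(t,w,g)$ and $\xi\in\R^n$ define
$$\Phi_\lambda(\xi)=\xi-LR(t,w,g+L^*\xi),\qquad Z(\lambda)=\Phi_\lambda^{-1}(0).$$
The map $(\lambda,\xi)\mapsto\Phi_\lambda(\xi)$ is uniformly continuous on bounded sets. Moreover, $u\in\Sigma(\lambda)$ if and only if $u=R(t,w,g+L^*Lu)$. Therefore
\begin{equation}\label{homeo}
\xi\mapsto R(t,w,g+L^*\xi)\ \text{ is a homeomorphism of $Z(\lambda)$ onto $\Sigma(\lambda)$, with inverse $L$.}
\end{equation}
Let $D(\lambda)$ be the supremum of the diameters of the connected subsets of $Z(\lambda)$, and put $P_0=\{\lambda\in P:D(\lambda)=0\}$. Thus $\lambda\in P_0$ exactly when $\Sigma(\lambda)$ is totally disconnected.

\begin{lemma}\label{l3}
There is $c_*>0$ such that $Z(\lambda)\subset\mathbb B_\rho$ and $\deg(\Phi_\lambda,\mathbb B_\rho,0)=1$ whenever $\rho>c_*(1+\|w\|+\|g\|)$. The function $D$ is upper semicontinuous on $P$.
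\end{lemma}
\begin{proof}
Suppose that $\xi=sLu$, where $s\in[0,1]$ and $u=R(t,w,g+L^*\xi)$. Testing with $v_0$ gives
$$\Theta(t,w;u,v_0)+(1-s)Lu\cdot L(v_0-u)\ge\langle g,v_0-u\rangle.$$
The second term is at most $|Lv_0|^2/4$. By H($\Theta$)(b) and (d),
$$c_0\|u\|^2\le c_1+\tfrac14|Lv_0|^2+(\alpha_0\|w\|+\|g\|)\|u-v_0\|.$$
Hence $|\xi|\le c_*(1+\|w\|+\|g\|)$ with $c_*$ independent of $s$ and $\lambda$. The homotopy $\xi-sLR(t,w,g+L^*\xi)$ joins the identity to $\Phi_\lambda$, which proves the first assertion.

Now let $\lambda_k\to\lambda$. After passing to a subsequence, choose compact connected sets $Z_k\subset Z(\lambda_k)$ whose diameters tend to the upper limit of $D(\lambda_k)$. They are uniformly bounded, so a further subsequence converges in the Hausdorff metric. The limit is connected, has that diameter, and lies in $Z(\lambda)$ by continuity of $\Phi$.
\end{proof}

For $\lambda\in P_0$, call a bounded open set $U\subset\R^n$ \emph{essential} if $Z(\lambda)\cap\partial U=\emptyset$ and $\deg(\Phi_\lambda,U,0)\ne0$. Let $Z_e(\lambda)$ be the set of points of $\R^n$ each of whose neighbourhoods contains an essential set. The next lemma is the form of the idea of \cite{BG} that we need.

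\begin{lemma}\label{l4}
For $\lambda\in P_0$, the set $Z_e(\lambda)$ is a nonempty closed subset of $Z(\lambda)$. The map $Z_e$ is lower semicontinuous on $P_0$.
\end{lemma}
\begin{proof}
The set $Z_e(\lambda)$ is closed by definition. It lies in $Z(\lambda)$ because every essential set contains a zero.

We claim that every essential set $U$ meets $Z_e(\lambda)$. The set $Z(\lambda)\cap U$ is compact and totally disconnected. So, given $\epsilon>0$, it is a finite disjoint union of compact sets of diameter less than $\epsilon$. Enclose them in pairwise disjoint open sets $U_i\subset U$ of diameter less than $\epsilon$. All zeros in $\overline U$ lie in $\bigcup_iU_i$, so no $\partial U_i$ contains a zero. By additivity of the degree, some $U_i$ is essential. Repeating this step gives nested essential sets $U\supset U^1\supset U^2\supset\cdots$ whose diameters tend to $0$. The nonempty compact sets $Z(\lambda)\cap U^k$ have a common point, and it belongs to $Z_e(\lambda)\cap U$.

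The claim and Lemma \ref{l3} give $Z_e(\lambda)\ne\emptyset$. Suppose that an open set $O$ meets $Z_e(\lambda)$. Then $O$ contains a set $U$ that is essential for $\lambda$. Since $\Phi_{\lambda'}\to\Phi_\lambda$ uniformly on $\overline U$ as $\lambda'\to\lambda$, the set $U$ is essential for all $\lambda'\in P_0$ near $\lambda$. By the claim, $O$ meets $Z_e(\lambda')$.
\end{proof}

The following estimate is the key step. It says that $D$ is small on average along any path whose last component sweeps out a small cube quickly enough.

\begin{lemma}\label{l5}
For every $M'>0$ there is $c>0$ with the following property. If $(w,g)\in C(I;W\times V^*)$ has norm at most $M'$, then for all $\delta\in(0,1]$ and $N\ge1$,
\begin{equation}\label{key}
\int_0^TD(t,w(t),g(t))\,dt\le c\,\delta^{-n}\Big[\omega_0(T/N)+\osc_N(w)+\osc_N\big(g-\delta L^*\pi_n(N\cdot)\big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
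The constants in this proof do not depend on $w,g,\delta,N$. Put
$$\lambda(t)=(t,w(t),g(t)),\qquad y(t)=\delta\pi_n(Nt),\qquad\tilde g=g-L^*y.$$
By Lemma \ref{l3}, the integrand is a Borel function, and $|\xi|\le\rho_0:=c_*(1+M')$ for $\xi\in Z(\lambda(t))$. It suffices to bound the integral by $c\delta^{-n}r$ for every number $r$ larger than the bracket in \eqref{key}. Since $D(\lambda(t))\le2\rho_0$, we may assume $r\le1$.

Divide $I$ into $N$ intervals of length $T/N$. Let $J$ be one of them, let $s$ be its left endpoint, and put $\bar\lambda=(s,w(s),\tilde g(s))$. Suppose that $t\in J$, $\xi\in Z(\lambda(t))$, and $\eta\in\R^n$ satisfies $|\eta-\xi-y(t)|\le r$. Then $|\eta|\le\rho:=\rho_0+\sqrt n+1$. Subtracting $\Phi_{\lambda(t)}(\xi)=0$ gives
\begin{align*}
\Phi_{\bar\lambda}(\eta)-y(t)={}&\eta-\xi-y(t)\\
&-L\Big[R\big(s,w(s),\tilde g(s)+L^*\eta\big)-R\big(t,w(t),\tilde g(t)+L^*(\xi+y(t))\big)\Big].
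\end{align*}
By \eqref{Rlip} and the choice of $r$, it follows that $|\Phi_{\bar\lambda}(\eta)-y(t)|\le c'r$ for a constant $c'$.

For $z\in\R^n$ define
$$Q(z)=\{\eta\in\R^n:\ |\eta|\le\rho,\ |\Phi_{\bar\lambda}(\eta)-z|\le c'r\},\qquad\psi(z)=\operatorname{meas}Q(z).$$
By Fubini's theorem, $\psi$ is a Borel function and
\begin{equation}\label{fub}
\int_{\R^n}\psi(z)\,dz=\operatorname{meas}(\mathbb B_\rho)\operatorname{meas}(\mathbb B_{c'r})=c\,r^n.
\end{equation}
We have shown that, for $t\in J$, the set $Q(y(t))$ contains the closed $r$-neighbourhood of $Z(\lambda(t))+y(t)$.

Take two distinct points of a connected subset of $Z(\lambda(t))+y(t)$, at distance $\ell$. Every hyperplane that crosses the segment between them orthogonally meets that subset. Such a hyperplane therefore meets $Q(y(t))$ in a set containing an $(n-1)$-dimensional ball of radius $r$ (a point if $n=1$). Integrating over these hyperplanes gives $\ell\,r^{n-1}\le c\,\psi(y(t))$. Hence
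$$D(\lambda(t))\le c\,r^{1-n}\psi(y(t)),\quad\forall t\in J.$$
By \eqref{equi} and \eqref{fub},
$$\int_JD(\lambda(t))\,dt\le c\,r^{1-n}\frac TN\int_{[0,1]^n}\psi(\delta z)\,dz\le c\,\frac TN\,\delta^{-n}r.$$
Summing over the $N$ intervals completes the proof.
\end{proof}

We turn to the evolution. The initial values are now fixed, and constants may depend on them.

\begin{problem}\label{p2}
Given $u\in C(I;V)$, find $\zeta\in H^1(I;Y_1)\cap L^2(I;Y)$ with values in $K_Y$ that satisfies the parabolic inequality in \eqref{sys} and $\zeta(0)=\zeta_0$.
\end{problem}

\begin{lemma}\label{l6}
Problem \ref{p2} has a unique solution $\zeta_u$, and $\|\zeta_u\|_{L^\infty(I;Y)}\le c(1+\|u\|_{C(I;V)})$. The formula
$$\mathcal Su(t)=A(t,u(t))+\int_0^tB(t-s,u(s),\zeta_u(s))\,ds$$
defines an operator $\mathcal S:C(I;V)\to C(I;V^*)$, and
\begin{equation}\label{Slip}
\|\mathcal Su_1(t)-\mathcal Su_2(t)\|\le c\max_{s\le t}\|u_1(s)-u_2(s)\|.
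\end{equation}
\end{lemma}
\begin{proof}
By density, $\phi$ extends to $I\times V\times Y_1$ with the same Lipschitz constant. Let $\zeta_i$ be the solutions from Lemma \ref{par} with right sides $\psi_i$, and put $e=\zeta_1-\zeta_2$. Testing each inequality with the other solution gives
$$\frac12\frac d{dt}\|e\|_{Y_1}^2+a_2\|e\|_Y^2\le a_1\|e\|_{Y_1}^2+\|\psi_1-\psi_2\|_{Y_1}\|e\|_{Y_1}.$$
By Gronwall's inequality,
\begin{equation}\label{en}
\|e(t)\|_{Y_1}^2+\int_0^t\|e\|_Y^2\,ds\le c\int_0^t\|\psi_1-\psi_2\|_{Y_1}^2\,ds.
\end{equation}
Consider the map that sends $\vartheta\in C(I;Y_1)$ to the solution with right side $\phi(\cdot,u,\vartheta)$. By \eqref{en}, some power of it is a contraction on $C(I;Y_1)$. Its unique fixed point is $\zeta_u$.

Next take $\psi_i=\phi(\cdot,u_i,\zeta_{u_i})$ in \eqref{en}. Gronwall's inequality gives
\begin{equation}\label{zlip}
\|\zeta_{u_1}(t)-\zeta_{u_2}(t)\|_{Y_1}^2+\int_0^t\|\zeta_{u_1}-\zeta_{u_2}\|_Y^2\,ds\le c\int_0^t\|u_1-u_2\|^2\,ds.
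\end{equation}
With $u_2=0$, this bounds $\phi(\cdot,u,\zeta_u)$ in $L^2(I;Y_1)$ by $c(1+\|u\|_{C(I;V)})$. Lemma \ref{par} then gives the bound in $L^\infty(I;Y)$.

By H(B), we have $\|B(t,u,\eta)\|\le c(1+\|u\|+\|\eta\|_Y)$. So $\mathcal Su$ is continuous by dominated convergence. Finally, \eqref{Slip} follows from H(A), H(B) and \eqref{zlip}.
\end{proof}

In the last auxiliary problem, the finite-dimensional unknown is absorbed into a given input $q$.

\begin{problem}\label{p3}
Given $q\in L^\infty(I;V^*)$, find $(u,w)\in W^{1,\infty}(I;V\times W)$ with $(u,w)(0)=(u_0,w_0)$ such that, for a.e.\ $t\in I$,
$$\dot u(t)=R\big(t,w(t),q(t)-\mathcal Su(t)\big),\qquad\dot w(t)=F(t,w(t),\dot u(t)).$$
\end{problem}

\begin{lemma}\label{l7}
Problem \ref{p3} has a unique solution $(u_q,w_q)$. The paths $x_q=(w_q,\mathcal Su_q)\in C(I;W\times V^*)$ satisfy
\begin{equation}\label{xlip}
\|x_{q_1}(t)-x_{q_2}(t)\|\le c_2\int_0^t\|q_1-q_2\|\,ds
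\end{equation}
for some constant $c_2$. If $Q\subset V^*$ is compact, then $\{x_q:\ q(t)\in Q\text{ a.e.}\}$ is relatively compact in $C(I;W\times V^*)$.
\end{lemma}
\begin{proof}
For $z=(u,w)\in C(I;V\times W)$ put $v(s)=R(s,w(s),q(s)-\mathcal Su(s))$ and
$$\Lambda_qz(t)=(u_0,w_0)+\int_0^t\big(v(s),F(s,w(s),v(s))\big)\,ds.$$
By \eqref{Rlip}, \eqref{Slip} and H(F), there is $c_3>0$ such that
$$\|\Lambda_{q_1}z_1(t)-\Lambda_{q_2}z_2(t)\|\le c_3\int_0^t\Big(\max_{[0,s]}\|z_1-z_2\|+\|q_1(s)-q_2(s)\|\Big)ds.$$
Thus every $\Lambda_q$ is a contraction with constant $1/2$ for the norm $\|z\|_*=\max_te^{-2c_3t}\|z(t)\|$. Its fixed point $z_q=(u_q,w_q)$ is the unique solution. Gronwall's inequality and \eqref{Slip} give \eqref{xlip}.

Now let $q$ range over the measurable functions with values in $Q$, and let $\mathcal Z\subset C(I;V\times W)$ be relatively compact. The maps $\mathcal S$, $R$ and $F$ are continuous. Hence, for $z\in\mathcal Z$, the integrands defining $\Lambda_qz$ take values in one compact set $Q'$. The functions $\Lambda_qz$ are then uniformly Lipschitz and take values in the compact set
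$$(u_0,w_0)+T\,\overline{\operatorname{conv}}(Q'\cup\{0\}).$$
By the Arzel\`a--Ascoli theorem they form a relatively compact set.

By induction, $\{\Lambda_q^k0\}_q$ is relatively compact for each $k$. Also $\|z_q-\Lambda_q^k0\|_*\le2^{1-k}\|\Lambda_q0\|_*\le c\,2^{-k}$, uniformly in $q$. So $\{z_q\}_q$ is totally bounded, and the last assertion follows from the continuity of $\mathcal S$.
\end{proof}

Fix $M>0$, and let $x_0$ be the path $x_q$ for $q=0$. Put
$$b(t)=b_0e^{b_1t},\qquad b_0=2c_*(1+M+\|x_0\|+c_2TM),\qquad b_1=2c_*c_2\|L\|+1.$$
For a load with $\|f\|_{C(I;V^*)}<M$ define
$$\mathcal U=\{\xi\in L^1(I;\R^n):|\xi(t)|\le b(t)\text{ a.e.}\},\qquad\mathcal K(f)=\overline{\operatorname{conv}}\{x_{f+L^*\xi}:\xi\in\mathcal U\}.$$
By Lemma \ref{l7} and Mazur's theorem, $\mathcal K(f)$ is compact and convex. For $x=(w,\sigma)\in\mathcal K(f)$ we write
$$\lambda_x(t)=(t,w(t),f(t)-\sigma(t)).$$
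By \eqref{xlip}, the bound $\|x(t)\|\le\|x_0\|+c_2TM+c_2\|L\|b(t)/b_1$ holds for the paths $x_{f+L^*\xi}$ with $\xi\in\mathcal U$, and hence on all of $\mathcal K(f)$. It implies $c_*(1+M+\|x(t)\|)\le b(t)$. Lemma \ref{l3} now gives
\begin{equation}\label{inv}
Z(\lambda_x(t))\subset\overline{\mathbb B}_{b(t)},\quad\forall x\in\mathcal K(f),\ t\in I.
\end{equation}
Finally, we set
\begin{equation}\label{J}
\mathcal J_M(f)=\inf_{0<\delta\le1,\ N\ge1}\delta^{-n}\Big[\omega_0(T/N)+\osc_N\big(f-\delta L^*\pi_n(N\cdot)\big)+\sup_{\xi\in\mathcal U}\osc_N(x_{f+L^*\xi})\Big].
\end{equation}

\begin{lemma}\label{l8}
Let $\|f\|_{C(I;V^*)}<M$. Suppose that
\begin{equation}\label{crit}
\text{for every }x\in\mathcal K(f),\quad\lambda_x(t)\in P_0\ \text{ for a.e. }t\in I.
\end{equation}
Then \eqref{sys} has a solution. Condition \eqref{crit} holds whenever $\mathcal J_M(f)=0$.
\end{lemma}
\begin{proof}
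For $x\in\mathcal K(f)$, the set $I_x=\{t:\lambda_x(t)\in P_0\}$ is Borel by Lemma \ref{l3}, and it has full measure. By Lemma \ref{l4}, the map $t\mapsto Z_e(\lambda_x(t))$ is lower semicontinuous on $I_x$ with nonempty closed values. Define
$$\mathcal F(x)=\{\xi\in L^1(I;\R^n):\ \xi(t)\in Z_e(\lambda_x(t))\text{ for a.e. }t\in I_x\}.$$
This set is closed and decomposable. By Lemma \ref{sel}(a) and \eqref{inv}, it is a nonempty subset of $\mathcal U$.

To prove that $\mathcal F$ is lower semicontinuous, let $x_k\to x$ in $\mathcal K(f)$ and $\xi\in\mathcal F(x)$. By Lemma \ref{sel}(a), there are $\xi_k\in\mathcal F(x_k)$ with
$$|\xi_k(t)-\xi(t)|\le\dist\big(\xi(t),Z_e(\lambda_{x_k}(t))\big)+1/k\quad\text{a.e.}$$
Almost every $t$ lies in $I_x\cap\bigcap_kI_{x_k}$ and satisfies $\xi(t)\in Z_e(\lambda_x(t))$. For such $t$, the right side tends to $0$ by Lemma \ref{l4}. Dominated convergence gives $\xi_k\to\xi$ in $L^1$, as required.

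Lemma \ref{sel}(b) provides a continuous selection $x\mapsto\xi_x\in\mathcal F(x)\subset\mathcal U$. The map $x\mapsto x_{f+L^*\xi_x}$ sends $\mathcal K(f)$ into itself, and it is continuous by \eqref{xlip}. By Schauder's theorem it has a fixed point $x$. Let $(u,w)$ solve Problem \ref{p3} with $q=f+L^*\xi_x$. Then $x=(w,\mathcal Su)$, and for a.e.\ $t$,
$$\dot u(t)=R\big(t,w(t),f(t)-\mathcal Su(t)+L^*\xi_x(t)\big),\qquad\xi_x(t)\in Z(\lambda_x(t)).$$
By \eqref{homeo}, $\dot u(t)\in\Sigma(t,w(t),f(t)-\mathcal Su(t))$ for a.e.\ $t$. Hence $(u,w,\zeta_u)$ solves \eqref{sys}.

For the last assertion, recall that $\osc_N$ is a continuous seminorm. The supremum in \eqref{J} therefore bounds $\osc_N(x)$ for every $x=(w,\sigma)\in\mathcal K(f)$. Lemma \ref{l5}, applied to $(w,f-\sigma)$, yields
$$\int_0^TD(\lambda_x(t))\,dt\le c\,\mathcal J_M(f).$$
So $\mathcal J_M(f)=0$ implies \eqref{crit}.
\end{proof}

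We can now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{t1}]
(i) Take $L$ from Lemma \ref{l1}. For integers $M,k\ge1$ let
$$O_M=\{h\in C(I;E):\|f+h\|_{C(I;V^*)}<M\},\qquad O_{M,k}=\{h\in O_M:\mathcal J_M(f+h)<1/k\}.$$
By \eqref{xlip}, each bracket in \eqref{J} depends continuously on the load. So $O_{M,k}$ is open.

To see that it is dense in $O_M$, let $h\in O_M$ and put $h_N=h+\delta L^*\pi_n(N\cdot)$. Fix $\delta\in(0,1]$ so small that all $h_N$ lie in a prescribed neighbourhood of $h$ in $O_M$. For all $N$ and all $\xi\in\mathcal U$, the functions $f+h_N+L^*\xi$ take values in the compact set
$$(f+h)(I)+L^*\overline{\mathbb B}_{b(T)+\sqrt n}.$$
By Lemma \ref{l7}, the corresponding paths lie in one relatively compact set $\mathcal K'$. Consequently
$$\mathcal J_M(f+h_N)\le\delta^{-n}\Big[\omega_0(T/N)+\osc_N(f+h)+\sup_{x\in\mathcal K'}\osc_N(x)\Big]\to0\quad\text{as }N\to\infty.$$
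Thus $h_N\in O_{M,k}$ for large $N$.

It follows that each set $O_M\setminus O_{M,k}$ is nowhere dense. By Lemma \ref{l8}, every $h$ for which there is no solution lies in one of these countably many sets.

(ii) By \eqref{homeo} we have $P_0=P$. So \eqref{crit} holds for every load, with any $M>\|f\|_{C(I;V^*)}$.

(iii) The map $L=0$ is a corrector, and with this choice $\Sigma(\lambda)=\{R(\lambda)\}$. By Lemma \ref{l6}, system \eqref{sys} is then equivalent to Problem \ref{p3} with $q=f$, together with $\zeta=\zeta_u$. Lemma \ref{l7} gives a unique solution. The right sides in Problem \ref{p3} are continuous in $t$, so $u$ and $w$ are of class $C^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) Fix initial values and $M>\|f\|_{C(I;V^*)}$. Let $q=f+L^*\xi$ with $\xi\in\mathcal U$. All bounds below are uniform in $\xi$.

The functions $q$ and $x_q$ are bounded. By Lemma \ref{l2} and H(F), so are $\dot u_q$ and $\dot w_q$. By Lemma \ref{l6}, $\zeta_{u_q}$ is bounded in $L^\infty(I;Y)$. For $s<t$, we split the integral in $\mathcal Su_q(t)$ at $s$ and use H($\omega$) to get
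$$\|\mathcal Su_q(t)-\mathcal Su_q(s)\|\le c\big(\omega(t-s)+t-s\big).$$
Hence $\omega_0(T/N)+\osc_N(x_q)\le c\,\omega(T/N)$ for all $N$. Now \eqref{rough} gives $\mathcal J_M(f)=0$, and Lemma \ref{l8} applies.

(ii) Let $\mathcal G_{n,k}$ be the set of $h\in C(I;E)$ for which the infimum in \eqref{rough}, formed with $L_n$ and $f+h$, is less than $1/k$. This set is open. It is dense because, for any $h$ and any $\delta\in(0,1]$, it contains $h+\delta L_n^*\pi_n(N\cdot)$ for all large $N$. Put $\mathcal G=\bigcap_{n,k}\mathcal G_{n,k}$. This dense $G_\delta$ set is built from $V,E,T,\omega$ and $f$ alone. For $h\in\mathcal G$, the load $f+h$ is $(L_n,\omega)$-rough for every $n$. We conclude by Lemma \ref{l1} and part (i).

(iii) Define open sets $\mathcal G_k\subset c^\theta(I;E)$ in the same way, using $L$. It suffices to approximate each Lipschitz function $h$ by elements of $\mathcal G_k$. Choose $\theta'\in(\theta,\beta/n)$ and put
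$$h_N=h+N^{-\theta'}L^*\pi_n(N\cdot).$$
Since $\pi_n$ is bounded and H\"older continuous of order $1/n>\theta$, we have $h_N\in c^\theta(I;E)$ and $\|h_N-h\|_{C^{0,\theta}}\le cN^{\theta-\theta'}\to0$. The choice $\delta=N^{-\theta'}$ shows that the infimum in \eqref{rough} for $f+h_N$ is at most $cN^{n\theta'-\beta}$, which also tends to $0$.
\end{proof}

\begin{remark}
Rough loads can be written down. Let $\delta_1=1/2$ and $\delta_{k+1}=\delta_k^{n+1}$. Choose integers $N_k$ successively so that
$$\omega(T/N_k)+\osc_{N_k}\Big(\sum_{i<k}\delta_iL^*\pi_n(N_i\cdot)\Big)\le\delta_{k+1},$$
and put $h=\sum_k\delta_kL^*\pi_n(N_k\cdot)$. Let $\epsilon>0$, and let $f$ satisfy $\|f(t)-f(s)\|\le c\,\omega(|t-s|)$. For the load $f+\epsilon h$ and large $k$, the choice $(\delta,N)=(\epsilon\delta_k,N_k)$ in \eqref{rough} gives the bound $c\,\delta_k^{-n}\delta_{k+1}=c\,\delta_k\to0$. So under H($\omega$), this one perturbation $h$ produces a solution for every such $f$, every $\epsilon>0$ and all initial values.
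\end{remark}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\varsigma(t)=2\dist(t,\mathbb Z)$ and $\varrho(z)=\max\{0,\min\{z-1,1,4-z\}\}$. Define
$$\chi(t,z)=\sum_{k\ge0}4^{-k}\varrho(4^kz)\,\varsigma(4^kt),\qquad(t,z)\in\R^2.$$
The $k$-th term vanishes unless $4^{-k}<z<4^{1-k}$. Hence $\chi$ is $2$-Lipschitz in $t$, is $1$-Lipschitz in $z$, and vanishes for $z\le0$. On the strip $2\cdot4^{-k}\le z\le3\cdot4^{-k}$ it equals $4^{-k}\varsigma(4^kt)$.

Take $V=H=E=\R$, $K_V=[-5,5]$, $W=\R^2$, $B=0$ and
$$A(t,u)=u,\quad C(t,v)=v,\quad j(w,u,v)=-(u+\chi(w))v,\quad F(t,w,v)=\big(1,\max\{1-|v|,-1\}\big).$$
For the parabolic part take $Y=Y_1=K_Y=\R$, $a(\zeta,\eta)=\zeta\eta$ and $\phi=0$. Then \eqref{four} holds with $\alpha_1=1=m_C$, and the remaining assumptions of \cite{Chu} on the operators are immediate. Also $\Theta(t,w;u,v)=-\chi(w)(v-u)$. Since $K_V$ is bounded, H($\Theta$) holds with $m=\kappa=1$ and $\omega_0=0$. The identity is a corrector, and H($\omega$) holds with $\omega(\tau)=\tau$.

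Suppose that a solution exists for a load as in the statement. Then $w(t)=(t,z(t))$ with $z(0)=0$ and $|\dot z|\le1$. Put $e=u-\chi(w)-f$. The quasivariational inequality reads $e(v-\dot u)\ge0$ for $|v|\le5$. So $\dot u=-5\operatorname{sign}e$ a.e.\ on $\{e\ne0\}$. The function $\chi(w)+f$ is $\frac72$-Lipschitz, and therefore $\frac d{dt}|e|\le-1$ a.e.\ on $\{e\ne0\}$.

It follows that there is $t_0\le|f(0)|<T/3$ such that $e\ne0$ on $[0,t_0)$ and $e=0$ on $[t_0,T]$. On $[0,t_0]$ we have $z(t)=-t$. On $[t_0,T]$ we have $u(t)=f(t)+\chi(t,z(t))$.

Assume that $z$ takes a positive value. Then, for some large $k$, there is an interval $[t_1,t_2]\subset[t_0,T]$ on which $z$ passes from $2\cdot4^{-k}$ to $3\cdot4^{-k}$ and stays between these values. On this interval $u(t)=f(t)+4^{-k}\varsigma(4^kt)$. Hence $|\dot u|\ge3/2$ and $\dot z\le-1/2$ a.e.\ there, which is impossible.

Thus $z\le0$ on $I$. On $[t_0,T]$ this gives $u=f$, so $\dot z\ge1/2$ a.e. But then $z(T)\ge-t_0+(T-t_0)/2>0$, a contradiction.
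\end{proof}

\begin{remark}\label{opt}
The other restrictions in Theorem \ref{t1} are also needed. In the following examples $A=B=0$ and $C(t,v)=v$.
\begin{itemize}
\item[(a)] \emph{Uniqueness and $C^1$ regularity are not generic.} Let $V=\R$, $K_V=[-1,1]$ and $j=-2uv$. The inequality holds exactly when $\dot u=1$ and $f\ge-1$, or $\dot u=-1$ and $f\le1$, or $\dot u=-f\in K_V$. If $|f|\le1$, every measurable $\dot u$ with values $\pm1$ gives a solution. Now let $f$ be within $1/2$ of $4t/T-2$. A continuous velocity would have to pass from $-1$ to $1$ along $\dot u=-f$. Then $f$ would decrease by $2$, which it cannot do.
\item[(b)] \emph{H($\Theta$)(d) cannot be dropped.} For $K_V=V=\R$ and $j=(|u|-u)v$, the inequality becomes $|\dot u|=f$. It has no solution if $f$ takes a negative value.
\item[(c)] \emph{H($\Theta$)(c) cannot be dropped.} Let $K_V$ be the closed unit ball of $V=\ell^2$. By \cite{BS}, there is a Lipschitz map $G:K_V\to K_V$ with $\inf_u\|u-Gu\|>0$. For $j=-\langle Gu,v\rangle$, the inequality says that $\dot u$ is the projection of $G\dot u+f$ onto $K_V$. This implies $\|\dot u-G\dot u\|\le\|f\|$, so there is no solution for small loads.
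\end{itemize}
\end{remark}

\section{An application to a contact problem with long memory, damage, wear and large friction}

We apply the results of Section 3 to the model of \cite[Section 4]{Chu}. A viscoelastic body occupies a bounded Lipschitz domain $\Omega\subset\R^d$, $d=2,3$. Its boundary is split into disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, and $\Gamma_1$ has positive measure. We write $\bm\nu$ for the outer normal, $\mathbb S^d$ for the symmetric matrices and $\bm\varepsilon(\bm u)$ for the linearized strain. The subscripts $\nu$ and $\tau$ mark normal and tangential parts.

Along $\Gamma_3$ the body slides on a foundation moving with velocity $\bm v^*(t)\ne\bm0$, and we put $\bm n^*=-\bm v^*/|\bm v^*|$. The friction and wear coefficients are $\mu$ and $k$. The constant $g_0\ge0$ bounds the normal velocity, and $\kappa_0>0$ is the diffusion coefficient of the damage.

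\begin{problem}\label{pc}
Find a displacement $\bm u$, a stress $\bm\sigma$, a damage $\zeta$ and a wear $w$, with initial values $\bm u_0,\zeta_0,w_0$, such that for $t\in I$
\begin{align*}
\bm\sigma(t)=\mathcal A(t,\bm\varepsilon(\bm u(t)))+\int_0^t\mathcal B(t-s,\bm\varepsilon(\bm u(s)),\zeta(s))\,ds+\mathcal C(t,\bm\varepsilon(\dot{\bm u}(t)))&\quad\text{in }\Omega,\\
-\operatorname{Div}\bm\sigma=\bm f_0,\qquad\dot\zeta-\kappa_0\Delta\zeta+\partial I_{[0,1]}(\zeta)\ni\varphi(t,\bm\varepsilon(\bm u),\zeta)&\quad\text{in }\Omega,\\
\bm u=\bm0\ \text{ on }\Gamma_1,\qquad\bm\sigma\bm\nu=\bm f_2\ \text{ on }\Gamma_2,\qquad\partial\zeta/\partial\nu=0&\quad\text{on }\partial\Omega,\\
\dot u_\nu\le g_0,\quad\sigma_\nu+p(w,\dot u_\nu)\le0,\quad(\dot u_\nu-g_0)\big(\sigma_\nu+p(w,\dot u_\nu)\big)=0&\quad\text{on }\Gamma_3,\\
-\bm\sigma_\tau=\mu\,p(w,\dot u_\nu)\,\bm n^*,\qquad\dot w=k|\bm v^*|\,p(w,\dot u_\nu)&\quad\text{on }\Gamma_3.
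\end{align*}
\end{problem}

Let $V=\{\bm v\in H^1(\Omega;\R^d):\bm v=\bm0\text{ on }\Gamma_1\}$. By Korn's inequality, we may use the norm $\|\bm v\|_V=\|\bm\varepsilon(\bm v)\|_{L^2}$. The trace operator $\gamma:V\to L^2(\Gamma_3;\R^d)$ is compact. We set
\begin{gather*}
H=E=L^2(\Omega;\R^d),\qquad W=L^2(\Gamma_3),\qquad Y=H^1(\Omega),\qquad Y_1=L^2(\Omega),\\
K_V=\{\bm v\in V:v_\nu\le g_0\text{ on }\Gamma_3\},\qquad K_Y=\{\eta\in Y:0\le\eta\le1\}.
\end{gather*}
The space $E$ is continuously and densely embedded in $V^*$. Green's formula leads, as in \cite{Chu}, to the following variational formulation.

\begin{problem}\label{pv}
Given $(\bm u_0,w_0,\zeta_0)\in V\times W\times K_Y$, find a solution $(\bm u,w,\zeta)$ of \eqref{sys} with the data
\begin{align*}
\langle A(t,\bm u),\bm v\rangle&=\int_\Omega\mathcal A(t,\bm\varepsilon(\bm u))\cdot\bm\varepsilon(\bm v)\,dx,&
\langle B(t,\bm u,\zeta),\bm v\rangle&=\int_\Omega\mathcal B(t,\bm\varepsilon(\bm u),\zeta)\cdot\bm\varepsilon(\bm v)\,dx,\\
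\langle C(t,\bm u),\bm v\rangle&=\int_\Omega\mathcal C(t,\bm\varepsilon(\bm u))\cdot\bm\varepsilon(\bm v)\,dx,&
j(t,w,\bm u,\bm v)&=\int_{\Gamma_3}p(w,u_\nu)\big(v_\nu+\mu\,\bm n^*(t)\cdot\bm v_\tau\big)\,d\Gamma,\\
F(t,w,\bm v)&=k|\bm v^*(t)|\,p(w,v_\nu),&
\phi(t,\bm u,\zeta)&=\varphi(t,\bm\varepsilon(\bm u),\zeta),\\
a(\zeta,\eta)&=\kappa_0\int_\Omega\nabla\zeta\cdot\nabla\eta\,dx,&
\langle f(t),\bm v\rangle&=\int_\Omega\bm f_0(t)\cdot\bm v\,dx+\int_{\Gamma_2}\bm f_2(t)\cdot\bm v\,d\Gamma.
\end{align*}
\end{problem}

All constitutive functions may depend measurably on the point $\bm x$. The constants in the following assumptions are uniform in $\bm x$ and $t$.
\begin{itemize}
\item[H(1):] $\mathcal A$ and $\mathcal B$ take values in $\mathbb S^d$, are continuous in $t$, and are Lipschitz in $\bm\varepsilon$ and in $(\bm\varepsilon,\zeta)$, respectively. The functions $t\mapsto\mathcal A(t,\bm0)$ and $t\mapsto\mathcal B(t,\bm0,0)$ lie in $C(I;L^2(\Omega;\mathbb S^d))$.
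\item[H(2):] $\mathcal C$ takes values in $\mathbb S^d$, is Lipschitz in $(t,\bm\varepsilon)$, and is strongly monotone in $\bm\varepsilon$ with constant $m_{\mathcal C}>0$. Also $\mathcal C(0,\bm0)\in L^2(\Omega;\mathbb S^d)$.
\item[H(3):] $p\ge0$, $p(0,r)=0$ for $r\le0$, and $|p(w_1,r_1)-p(w_2,r_2)|\le L_p(|w_1-w_2|+|r_1-r_2|)$.
\item[H(4):] $\varphi$ is measurable in $(\bm x,t)$ and Lipschitz in $(\bm\varepsilon,\zeta)$, and $\varphi(\cdot,\bm0,0)\in L^2(\Omega\times I)$.
\item[H(5):] $\mu,k\in L^\infty(\Gamma_3)$ are nonnegative, $\bm v^*\in C(I;\R^d\setminus\{\bm0\})$, and $\bm f_2\in C(I;L^2(\Gamma_2;\R^d))$.
\end{itemize}
Put $\mu_0=\|\mu\|_{L^\infty(\Gamma_3)}$. With the estimate of $\alpha_1$ from \cite{Chu}, and with the trace constant made explicit, condition \eqref{small} reads $m_{\mathcal C}>\|\gamma\|^2L_p(1+\mu_0)$. Parts (i) and (ii) of the next theorem require no relation between $m_{\mathcal C}$, $L_p$ and $\mu_0$.

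\begin{theorem}\label{t4}
Assume H(1)--H(5).
\begin{itemize}
\item[(i)] For any initial values, Problem \ref{pv} has a solution for a residual set of body forces $\bm f_0\in C(I;H)$.
\item[(ii)] There is a dense $G_\delta$ set $\mathcal G\subset C(I;H)$, depending only on $\Omega$, $\Gamma_1$, $\Gamma_2$, $T$ and $\bm f_2$, with the following property. Suppose that, for some $c,\beta>0$,
$$|\bm v^*(t)-\bm v^*(s)|+|\mathcal A(t,\bm\varepsilon)-\mathcal A(s,\bm\varepsilon)|+|\mathcal B(t,\bm\varepsilon,\zeta)-\mathcal B(s,\bm\varepsilon,\zeta)|\le c|t-s|^\beta(1+|\bm\varepsilon|+|\zeta|).$$
Then Problem \ref{pv} has a solution for every $\bm f_0\in\mathcal G$ and all initial values.
\item[(iii)] Let $\ell=\frac12L_p\big(\sqrt{1+\mu_0^2}-1\big)$ if $p$ is nondecreasing in $r$, and $\ell=\frac12L_p\big(\sqrt{1+\mu_0^2}+1\big)$ otherwise. If $m_{\mathcal C}>\ell\|\gamma\|^2$, then Problem \ref{pv} has a unique solution for every $\bm f_0\in C(I;H)$, and $(\bm u,w)\in C^1(I;V\times W)$.
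\end{itemize}
\end{theorem}

\begin{proof}
We check the hypotheses of Section 3.

I). The Lipschitz estimates in H(A), H(B), H(F) and H($\phi$) follow by integrating the pointwise ones and using the continuity of $\gamma$. To get continuity of $A$ in $t$, apply dominated convergence to $\mathcal A(t,\bm\varepsilon(\bm u))-\mathcal A(t,\bm0)$, and argue likewise for $B$. The remaining parts of H(F) and H($\phi$) follow from H(5) and H(4). Condition H(a) holds with $a_1=a_2=\kappa_0$.

II). The function $\Theta$ is continuous in $(\bm u,\bm v)$ and affine in $\bm v$, which gives H($\Theta$)(a). By H(3), we have $|p(w,u_\nu)|\le L_p(|w|+|u_\nu|)$. Together with the Lipschitz bounds in H(2) and H(3), this gives H($\Theta$)(b) with
$$\omega_0(\tau)=c\Big(\tau+\max_{|t-s|\le\tau}|\bm n^*(t)-\bm n^*(s)|\Big).$$

III). Let $\bm u,\bm v\in K_V$ and $\bm z=\bm u-\bm v$. On $\Gamma_3$ we can write $p(w,u_\nu)-p(w,v_\nu)=\vartheta z_\nu$ with $|\vartheta|\le L_p$, and with $\vartheta\ge0$ if $p$ is nondecreasing in $r$. The quadratic form $(r,s)\mapsto r(r+\mu s)$ has eigenvalues $\frac12(1\pm\sqrt{1+\mu^2})$. Hence
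\begin{equation}\label{gar}
\begin{split}
\Theta(t,w;\bm u,\bm v)+\Theta(t,w;\bm v,\bm u)&\le-m_{\mathcal C}\|\bm z\|_V^2-\int_{\Gamma_3}\vartheta z_\nu(z_\nu+\mu\,\bm n^*\cdot\bm z_\tau)\,d\Gamma\\
&\le-m_{\mathcal C}\|\bm z\|_V^2+\ell\|\gamma\bm z\|^2.
\end{split}
\end{equation}
The trace inequality $\|\gamma\bm z\|^2\le c\|\bm z\|_V\|\bm z\|_H$ gives $\ell\|\gamma\bm z\|^2\le\frac12m_{\mathcal C}\|\bm z\|_V^2+\kappa\|\bm z\|_H^2$ for some $\kappa$. So H($\Theta$)(c) holds, whatever the size of $\ell$.

IV). Take $v_0=\bm0\in K_V$. For $\bm u\in K_V$, the constraint $u_\nu\le g_0$ and H(3) give $0\le p(0,u_\nu)\le L_pg_0$. The friction term therefore grows only linearly, and
$$\Theta(t,0;\bm u,\bm0)\le-m_{\mathcal C}\|\bm u\|_V^2+c\|\bm u\|_V\le-\tfrac12m_{\mathcal C}\|\bm u\|_V^2+c.$$
This is H($\Theta$)(d).

V). For (i), apply Theorem \ref{t1}(i), with the traction term as the fixed load and with $h=\bm f_0$. For (ii), let $\omega(\tau)=1/\log(e+1/\tau)$ and $\omega(0)=0$. On $[0,T]$, every positive power of $\tau$ is bounded by a multiple of $\omega(\tau)$. So H($\omega$) holds for all data as in (ii), and Theorem \ref{t2}(ii) applies. Under the condition in (iii), inequality \eqref{gar} gives H($\Theta$)(c) with $m=m_{\mathcal C}-\ell\|\gamma\|^2$ and $\kappa=0$. Theorem \ref{t1}(iii) then completes the proof.
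\end{proof}

\begin{remark}
The example in Theorem \ref{t3} concerns the abstract system. We do not know whether exceptional body forces occur in Problem \ref{pv} itself.
\end{remark}

\end{document}
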